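# Batch-Shared Exploration Attains the Minimax Risk Estimate for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) asks for a model that works on a target domain never seen in training. Moderately distributional exploration (MODE; Dai et al., 2023) trains on the worst style of each sample. Its main theorem bounds the target risk by a benchmark risk, a shift term and a sampling error. However, the benchmark can be close to one even when some model is nearly perfect on every target. We determine how far this theorem can be improved without restricting the uncertainty set.

Sharing one style across $m$ of the $n$ samples lowers the benchmark, and we prove that this costs nothing in sampling error up to $m=n$. We also replace the shift term by its exact worst-case value and the sup-norm entropy by a Rademacher complexity. Beyond $m=n$, every learner pays. For VC dimension $d$, shift $r$ and exploration weight $\beta$, the minimax excess risk is $r+\beta(1-n/m)_++O(\sqrt{d/n})$, and each term is necessary. If the guarantee for $m=n$ must hold for all targets at once, we show that chaining fails, and we find the minimax rate for every entropy profile.

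## 1 Introduction

A model trained on a few domains is often deployed on a new one, where the same objects appear in a different style. A common remedy is to restyle the training data. Distributionally robust optimization (DRO) guides this process by training against the worst member of an uncertainty set.

Dai et al. (2023) restrict the uncertainty set to changes of style and prove a risk estimate for the unknown target (their Theorem 2). They start from a maximization over style distributions. Citing the imprecision of batch estimates and the cost of full-sample ones, they replace it by a separate maximization for each sample. Their estimate is therefore measured against an opponent who sees each object before choosing its style. In their causal model, no target can do this.

One could instead compete with the best worst-domain risk. Existing guarantees of this kind restrict the complexity of the uncertainty set (Montasser et al., 2024), which the theorem of Dai et al. does not. This leaves a basic question: *what is the smallest benchmark that $n$ samples can attain for an arbitrary uncertainty set?*

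We answer it using the benchmarks $J_1^*\ge J_2^*\ge\cdots$, where $J_m^*$ requires the opponent to use one style law for $m$ samples. MODE is the case $m=1$. We show that $J_n^*$ is attained at the ordinary learning rate. The resulting estimate improves the benchmark, the shift term and the sampling error of Dai et al.

We then prove three lower bounds. The first identifies $m=n$ as a sharp threshold and gives the exact price of passing it. The second applies to benchmarks of any form, instance by instance. The third shows that serving all targets at once is strictly harder than serving one unknown target.

## 2 Related Work

### 2.1 Domain Generalization

Many DG bounds charge the distance from the target to a set of reference domains. Examples are mixtures of the sources (Albuquerque et al., 2019) and generated domains (Dai et al., 2023; Xu et al., 2026). Our shift term is of this kind.

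Montasser et al. (2024) study a class $\mathcal H$ under a family $\mathcal T$ of transformations. They show that empirical min-max attains the best worst-domain risk up to $O(\sqrt{\mathrm{VC}(\mathcal H\circ\mathcal T)/n})$. Their rule is our estimator with $m=n$ and $\beta=1$. Our analysis does not use the composed dimension, which may be infinite.

### 2.2 Distributionally Robust Optimization

For sample-wise maximization, Sinha et al. (2018) and Lee and Raginsky (2018) give chaining bounds in the sup norm. For binary classes of VC dimension $d$, Montasser (2026) obtained sample complexity linear in $d$. Hanneke and Shaeiri (2026) obtained the optimal agnostic rate $\sqrt{d/n}$ and its first-order refinement. These two results allow arbitrary perturbation sets, but their benchmark is the one with $m=1$.

Sharing a perturbation within a batch is due to Mummadi et al. (2019), who order the resulting risks and evaluate them experimentally. The same monotonicity is classical in stochastic programming (Mak et al., 1999). Our distinction between one target and all targets parallels weak and strong generalization for saddle points (Zhang et al., 2021). Freezing the opponent in order to apply an ordinary learning bound is also a step in Montasser (2026). Our contribution is the minimax theory of the shared benchmarks.

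## 3 Learning Setups

We call the non-semantic factor $S\in\mathcal S$ the *style*. We call the pair $Z=(C,Y)$ of semantic factor and label the *content*. The letter $b$ denotes a positive universal constant that may change between occurrences.

**Problem 1 (Domain Generalization).** Training domain $l\le N$ supplies $n_l$ labelled samples, and all $n=\sum_l n_l$ samples are independent. The goal is a predictor with small risk on an unseen target domain.

**Causal Assumption.** We use the model of Dai et al. Features are $X=\mathbf G(S,C)$ for a known mechanism $\mathbf G$. The content has the same unknown law $P$ in every domain. The style is independent of the content, with law $D_l$ in training domain $l$ and $D_{\rm t}$ in the target. The contents of the training samples are available, so these samples can be restyled. We write $(S_i,Z_i)_{i\le n}$ for the pooled sample and $l(i)$ for the domain of sample $i$.

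**Uncertainty Set and Non-semantic Space.** Let $\Omega$ be a known family of style laws, and let $\mathcal S_\Omega$ be the union of their supports. Fix any convex set $\mathcal Q\supseteq\Omega$ of laws on $\mathcal S_\Omega$. The two main choices are the convex hull of $\Omega$ and the set of all laws on $\mathcal S_\Omega$.

**Model and Risks.** The models are $\mathbf f_w$, $w\in\mathcal W$, and the loss class is $\mathcal F=\{\ell(\mathbf f_w;\cdot):w\in\mathcal W\}$. Let $\ell_w(s,z)$ be the loss of $\mathbf f_w$ on content $z$ rendered in style $s$. For a style law $Q$, put
$$\ell_w(Q,z)=\int\ell_w(s,z)\,Q(ds),\qquad R(w,Q)=\mathbb E\,\ell_w(Q,Z).$$
We write $R(w,s)$ for a single style, and $R(f,Q)$ for a predictor $f$ outside the class.

We assume $0\le\ell\le M$, and that each map $s\mapsto R(w,s)$ is $L_c$-Lipschitz for a separable metric $c$. Dai et al. require the Lipschitz property for each content separately. As usual, suprema are assumed measurable and empirical minima attained.

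## 4 Learning Strategy

### 4.1 Motivation

Fix $\beta\in[0,1]$ and probability weights $\lambda_l$, and let $D_\lambda=\sum_l\lambda_lD_l$. MODE minimizes the empirical version of
$$J_{\rm MODE}(w)=(1-\beta)R(w,D_\lambda)+\beta\,\mathbb E\sup_{s\in\mathcal S_\Omega}\ell_w(s,Z).$$
A star will denote an infimum over $w$. Let $H(u)=\log\mathcal N(\mathcal F,u,L^\infty)$ and $\mathcal I=\int_0^1\sqrt{H(Mu)}\,du$. Theorem 2 of Dai et al. states that, with probability at least $1-4\delta$, the target risk of MODE is at most
$$J^*_{\rm MODE}+\Delta_{\rm MODE}+bM\Big(\mathcal I+\sqrt{\log\tfrac1\delta}\Big)\Big((1-\beta)\sum_l\frac{\lambda_l}{\sqrt{n_l}}+\frac\beta{\sqrt n}\Big).\tag{1}$$
Here, with $\mathrm W_c$ the Wasserstein-1 distance,
$$\Delta_{\rm MODE}=(1-\beta)L_c\sum_l\lambda_l\mathrm W_c(D_{\rm t},D_l)+\beta L_c\inf_{Q\in\Omega}\mathrm W_c(D_{\rm t},Q).$$

**Example 1.** Take $\beta=1$, the zero-one loss, and $n$ a perfect square. The content carries an index $U$ that is uniform on $[n]$. The styles are the subsets $s\subseteq[n]$, and all of them are explored. There are two models:

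- Model 1 errs exactly when $s=\{U\}$.
- Model 2 errs exactly when $U\in s$ and $U>\sqrt n$.

Model 1 has risk at most $1/n$ on every target, but its sample-wise worst loss is always one. MODE therefore selects Model 2 as soon as some $U_i\le\sqrt n$, which has probability at least $1-e^{-\sqrt n}$. Its risk on the target style $[n]$ is then $1-n^{-1/2}$.

Every guarantee with the sample-wise benchmark is nearly vacuous here, because $J^*_{\rm MODE}=1-n^{-1/2}$. The bound of Montasser et al. (2024) is also of order one, because the composed class shatters $n-\sqrt n$ points.

### 4.2 Batch-Shared Exploration

For $m\ge1$ and i.i.d. contents, define
$$V_m(w)=\mathbb E\sup_{Q\in\mathcal Q}\frac1m\sum_{i=1}^m\ell_w(Q,Z_i),\qquad J_m(w)=(1-\beta)R(w,D_\lambda)+\beta V_m(w).$$
For $m\le n$, their unbiased empirical versions are
$$\widehat V_m(w)=\binom nm^{-1}\sum_{I\subseteq[n],\,|I|=m}\ \sup_{Q\in\mathcal Q}\frac1m\sum_{i\in I}\ell_w(Q,Z_i),$$
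$$\widehat J_m(w)=(1-\beta)\sum_{i=1}^n\frac{\lambda_{l(i)}}{n_{l(i)}}\ell_w(S_i,Z_i)+\beta\widehat V_m(w).\tag{2}$$
Let $\widehat w_m$ minimize (2). When $\mathcal Q$ contains all laws on $\mathcal S_\Omega$, the estimator $\widehat w_1$ is exactly MODE.

### 4.3 Theoretical Insights

The results are organized as follows.

- Theorem 1 bounds the excess risk in $J_m$ and covers all targets at once.
- Theorem 2 is the improved risk estimate, and Proposition 1 compares it with (1).
- Theorems 3–5, in Section 4.4, establish optimality.

**Definition 1 (Residual Shift).** Let $\mathcal G$ be the set of $L_c$-Lipschitz functions $g:\mathcal S\to[0,M]$, and write $Dg=\int g\,dD$. Put
$$\overline{\mathrm W}(D,D')=\sup_{g\in\mathcal G}(Dg-D'g),\qquad \Delta(D_{\rm t})=\inf_{Q\in\mathcal Q}\overline{\mathrm W}\big(D_{\rm t},(1-\beta)D_\lambda+\beta Q\big).$$

The sample weights, effective sample size and Rademacher complexity are
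$$a_i=(1-\beta)\frac{\lambda_{l(i)}}{n_{l(i)}}+\frac\beta n,\qquad \bar n=\Big(\sum_ia_i^2\Big)^{-1},\qquad \mathfrak R=\sup_{(x_i,y_i)_{i\le n}}\mathbb E_\sigma\sup_w\sum_ia_i\sigma_i\,\ell(\mathbf f_w;x_i,y_i),$$
where the $\sigma_i$ are independent uniform signs. We always have $\bar n\le n$, with equality for $\lambda_l=n_l/n$. Note that $\mathfrak R$ involves neither $\mathcal Q$ nor $m$.

**Theorem 1 (Excess Generalization Bound).** *Let $1\le m\le n$ and*
$$\Gamma_m=\min\Big\{\frac M{\sqrt{\bar n}}\int_0^1\sqrt{H(Mu/\sqrt m)}\,du,\ \ \inf_{u>0}\Big(u+M\sqrt{H(u)/\bar n}\Big)\Big\}.$$
*Then $\mathbb EJ_m(\widehat w_m)\le J_m^*+b\Gamma_m$, and with probability at least $1-\delta$,*
$$J_m(\widehat w_m)\le J_m^*+b\Gamma_m+M\sqrt{2\log(1/\delta)/\bar n}.$$
*Moreover, $R(w,D_{\rm t})\le J_m(w)+\Delta(D_{\rm t})$ for all $w$ and all $D_{\rm t}$.*

The case $m=1$ recovers Theorem 1 of Dai et al. The term $\Gamma_m$ can grow with $m$. For the single unknown target of Problem 1, this growth disappears.

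**Theorem 2 (Risk Estimation).** *For every $1\le m\le n$ and every target $D_{\rm t}$, with probability at least $1-\delta$,*
$$R(\widehat w_m,D_{\rm t})\le J_m^*+\Delta(D_{\rm t})+2\mathfrak R+M\sqrt{2\log(1/\delta)/\bar n}.\tag{3}$$
*In expectation, the bound holds without the last term.*

**Proposition 1 (Comparison with (1)).**

(a) *For $m\le m'$ we have $\sup_{Q\in\mathcal Q}R(w,Q)\le V_{m'}(w)\le V_m(w)\le V_{m'}(w)+M(1-m/m')$. Also $J_m^*\le J^*_{\rm MODE}$.*

(b) *We have $\Delta(D_{\rm t})\le\Delta_{\rm MODE}$. For every choice of $\mathcal Q$ and of the style laws, there is a one-model problem in which $R(w,D_{\rm t})=J_m^*+\Delta(D_{\rm t})$.*

(c) *We have $\mathfrak R\le bM\mathcal I/\sqrt{\bar n}$ and $\bar n^{-1/2}\le(1-\beta)\sum_l\lambda_l/\sqrt{n_l}+\beta/\sqrt n$. If $\mathcal F$ is $\{0,1\}$-valued with VC dimension $d$, then $\mathfrak R\le b\sqrt{d/\bar n}$.*

Thus (3) implies the bound (1) up to the universal constant. It also applies to infinite classes under the zero-one loss, where $\mathcal I$ is infinite.

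**The Role of $m$.** In Example 1, let $\widehat p_u$ be the empirical frequency of index $u$. Then
$$J_n^*\le\mathbb E\max_u\widehat p_u\le\Big(\mathbb E\sum_u\widehat p_u^{\,2}\Big)^{1/2}\le\sqrt{2/n}.$$
So $\widehat w_n$ has target risk $O(n^{-1/2})$, where the earlier bounds are of order one.

In general, symmetrization gives
$$V_n(w)-\sup_{Q\in\mathcal Q}R(w,Q)\le2\,\mathbb E\sup_{Q\in\mathcal Q}\frac1n\sum_i\sigma_i\ell_w(Q,Z_i).$$
For a given target, (3) therefore recovers the rate of Montasser et al. (2024) whenever $\mathcal T$ contains the identity. By Proposition 1, it also matches the worst-case rate of Hanneke and Shaeiri (2026), with $J_n^*$ in place of their benchmark.

**The Role of $\Omega$ and $\beta$.** The residual shift vanishes on every target of the form $(1-\beta)D_\lambda+\beta Q$ with $Q\in\mathcal Q$. In contrast, for $\beta<1$, the term $\Delta_{\rm MODE}$ is positive unless the target coincides with every training domain of positive weight.

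### 4.4 Optimality

A *task* specifies the mechanism, the loss, the models, $\mathcal Q$ and the training style law. A *learner* knows the task, observes $(S_i,Z_i)_{i\le n}$, and returns a predictor. The predictor may be randomized and need not belong to the class.

In this subsection $M=L_c=N=1$, and $\mathcal S$ is finite with the discrete metric. Hence $\bar n=n$ and $\overline{\mathrm W}$ is the total variation distance.

Over classification tasks with the zero-one loss and $\mathrm{VC}(\mathcal F)\le d$, define
$$\mathcal E=\sup_{\text{task}}\ \inf_{\text{learner}}\ \sup_{P,\ D_{\rm t}:\,\Delta(D_{\rm t})\le r}\big[\mathbb ER(\widehat f,D_{\rm t})-J_m^*\big].$$

**Theorem 3 (Minimax Risk).** *Let $1\le d\le n$, $m\ge1$, $\beta\in[0,1]$ and $0\le r\le1-\beta$. Put $\Lambda=r+\beta(1-n/m)_+$. Then*
$$\max\big\{\Lambda,\ b^{-1}\sqrt{d/n}\big\}\le\mathcal E\le\Lambda+b\sqrt{d/n}.$$
*The single estimator $\widehat w_n$ attains the upper bound for all $m$ and $r$.*

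The coefficient of $\Lambda$ is exactly one on both sides. For $\beta>0$, even $m=1.01n$ forces an excess risk that does not vanish.

We next consider benchmarks outside the family $J_m^*$. Let $\beta=1$ and let $\mathcal Q$ contain all laws on $\mathcal S$. The *profile* $\nu_w$ of a model is the law of the vector $(\ell_w(s,Z))_{s\in\mathcal S}$. It determines $V_m(w)$, so we may write $V_m(\nu)$.

A real function $B$ of the profile is *$(n,K,\varepsilon)$-attainable* if every task with $K$ models has a possibly randomized rule that selects a model $\widehat w$ with
$$\mathbb ER(\widehat w,s)\le\min_wB(\nu_w)+\varepsilon\quad\text{for all }P\text{ and }s.$$

**Theorem 4 (Arbitrary Benchmarks).**

(a) *$V_n$ is $(n,K,\sqrt{2\log(K)/n})$-attainable.*

(b) *If $B$ is $(n,K,\varepsilon)$-attainable, then $B(\nu)\ge V_{K^3n^2}(\nu)-\varepsilon-2/K$ for every profile $\nu$.*

(c) *For all $K$ and $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. For all large $n$, some $(n,K,\varepsilon)$-attainable $B$ and some profile $\nu$ satisfy $B(\nu)=0$ and $V_{\lfloor\eta n^2\rfloor}(\nu)=1$.*

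Up to these tolerances, the best attainable benchmark at each profile lies between the batch sizes $n$ and $O(n^2)$. Neither end of this window can be moved, by Theorem 3 and part (c).

Finally, let the target be chosen after the predictor. Let $h:(0,\infty)\to[1,\infty)$ be nonincreasing. Over tasks with $\beta=1$, a $[0,1]$-valued loss and $H\le h$, define
$$\mathcal E_{\rm all}=\sup_{\text{task}}\ \inf_{\text{learner}}\ \sup_P\Big[\mathbb E\sup_{Q\in\mathcal Q}R(\widehat f,Q)-J_n^*\Big].$$

**Theorem 5 (All Targets at Once).** *Let $\gamma_n=\min\{1,\inf_{u>0}(u+\sqrt{h(u)/n})\}$. For every such $h$ and all $n$ above a universal constant,*
$$b^{-1}\gamma_n\le\mathcal E_{\rm all}\le b\gamma_n.$$
*The lower bound holds on tasks with $\mathfrak R\le n^{-1/2}$.*

So Theorem 1 is optimal at $m=n$, and no learner can achieve the chaining rate there.

- For $h(u)=1+u^{-p}$ with $0<p<2$, one target costs $O(n^{-1/2})$, while all targets cost $\Theta(n^{-1/(2+p)})$.
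- For $h(u)=d\log(e+1/u)$ with $1\le d\le n$, the two costs are $O(\sqrt{d/n})$ and $\Theta(\sqrt{d\log(en/d)/n})$.
- For $h\equiv n$, the all-target cost is a constant even though $\mathfrak R\le n^{-1/2}$.

## 5 Realization of Batch-Shared Exploration

With $\lambda_l=n_l/n$, one stochastic step for (2) is as follows.

1. Draw a uniformly random batch of $m$ samples.
2. Maximize the average loss of the restyled batch over a single style law. By linearity, it suffices to search $\Omega$ when $\mathcal Q$ is its convex hull, and to search $\mathcal S_\Omega$ when $\mathcal Q$ contains all laws.
3. Update $w$ on $(1-\beta)$ times the original batch loss plus $\beta$ times the restyled batch loss.

The loss in step 3 is an unbiased estimate of $\widehat J_m(w)$. Theorem 2 does not need the maximizer in step 2 to approximate the worst population domain. The imprecision of batch estimates is therefore no obstacle to the guarantee.

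**Limitation.** Like (1), our bounds assume exact inner maximization, and we report no experiments. We do not determine the all-target rate for $1<m<n$. We also do not prove a first-order refinement, so the bound of Hanneke and Shaeiri can be better when $J_1^*$ is near zero. The exact coefficient in Theorem 3 uses a growing number of classes.

The lower bounds in Theorems 3 and 5 use mechanisms that cannot be inverted on an unlabelled test input. Some such feature is needed, since otherwise a predictor could restyle every test input. If $(s,z)$ is appended to the features to make $\mathbf G$ injective, both lower bounds remain valid for learners that return mixtures of models.

## 6 Conclusion

For an arbitrary uncertainty set, $n$ samples support the benchmark in which one style is shared by $n$ samples, and no appreciably larger batch. The resulting risk estimate has an exact shift term and the sampling error of ordinary supervised learning. Asking for all targets at once changes the minimax rate to a single-scale entropy bound.

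## References

- Albuquerque, I., Monteiro, J., Darvishi, M., Falk, T. H., and Mitliagkas, I. Generalizing to unseen domains via distribution matching. arXiv:1911.00804, 2019.
- Cramer, R., Dodis, Y., Fehr, S., Padró, C., and Wichs, D. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. EUROCRYPT, 2008.
- Dai, R., Zhang, Y., Fang, Z., Han, B., and Tian, X. Moderately distributional exploration for domain generalization. ICML, 2023.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Fan, K. Minimax theorems. *PNAS*, 39, 1953.
- Goldreich, O. and Ron, D. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
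- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Lee, J. and Raginsky, M. Minimax statistical learning with Wasserstein distances. NeurIPS, 2018.
- Mak, W.-K., Morton, D. P., and Wood, R. K. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- Montasser, O., Shao, H., and Abbe, E. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461, 2024.
- Mummadi, C. K., Brox, T., and Metzen, J. H. Defending against universal perturbations with shared adversarial training. ICCV, 2019.
- Sinha, A., Namkoong, H., Volpi, R., and Duchi, J. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.
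- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xu, Z., Cheng, D., Jiang, X., et al. PAPT++: Risk-aware adversarial tuning and generation for single domain generalization. arXiv:2609.04837, 2026.
- Zhang, J., Hong, M., Wang, M., and Zhang, S. Generalization bounds for stochastic saddle point problems. AISTATS, 2021.

## Appendix A. Proofs

### A.1 Covering Numbers and Standard Tools

Covering numbers use closed balls centered in the class. Allowing other centers changes only constants. A centered variable $X$ has *proxy* $v$ if $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all real $t$. We use the following facts.

- **(F1)** Suppose that changing the $i$-th of several independent inputs changes $\Xi$ by at most $c_i$. Then $\Xi-\mathbb E\Xi$ has proxy $\sum_ic_i^2/4$ (McDiarmid, 1989).
- **(F2)** A centered U-statistic of order $m$ on $n$ i.i.d. points, with kernel in $[-\varrho,\varrho]$, has proxy $\varrho^2/\lfloor n/m\rfloor$ (Hoeffding, 1963).
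- **(F3)** The maximum of $K$ variables of proxy $v$ has mean at most $\sqrt{2v\log K}$. A centered process whose increments have proxy $\mathsf d(w,w')^2$, for a pseudometric $\mathsf d$, has expected supremum at most $b\int_0^\infty\sqrt{\log\mathcal N(\mathcal W,u,\mathsf d)}\,du$ (Vershynin, 2018).
- **(F4)** A binary class of VC dimension $d$ has $L^2(\pi)$ covering number at most $(2/u)^{bd}$, for every law $\pi$ and $u\in(0,1)$ (Vershynin, 2018, Chapter 8).

Throughout, write $D^Q=(1-\beta)D_\lambda+\beta Q$.

### A.2 Proof of Theorem 1

Put $X_w=J_m(w)-\widehat J_m(w)$ and $\Xi=\sup_wX_w+\min_w\widehat J_m(w)$. Then $J_m(\widehat w_m)\le\Xi$, and $\mathbb E\min_w\widehat J_m(w)\le J_m^*$. By Lemma 1(a) and (F1), $\Xi-\mathbb E\Xi$ has proxy $M^2/\bar n$, which gives the confidence term. It remains to show that $\mathbb E\sup_wX_w\le b\Gamma_m$.

Each $X_w$ has proxy $M^2/(4\bar n)$. Let $\varrho$ be the sup-norm distance between the losses of $w$ and $w'$. Since $|X_w-X_{w'}|\le2\varrho$, a cover of radius $u$ and (F3) give
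$$\mathbb E\sup_wX_w\le2u+M\sqrt{H(u)/(2\bar n)}.$$

For the integral bound, split $X_w-X_{w'}$ according to the two terms of (2). The first part has proxy $\varrho^2/\bar n$ by (F1). The second has proxy $2m\varrho^2/n$ by (F2). Combining these with the proxies of $X_w$ and $X_{w'}$ themselves, the increment has proxy
$$b\min\{M,\sqrt m\,\varrho\}^2/\bar n.$$
Now (F3) gives $\mathbb E\sup_wX_w\le b\,\bar n^{-1/2}\int_0^M\sqrt{H(v/\sqrt m)}\,dv$, as required.

The last claim follows from Lemma 1(b) and $R(w,Q)\le V_m(w)$. ∎

### A.3 Proof of Theorem 2

Fix $Q\in\mathcal Q$ independently of the data, and set
$$\psi_i(w)=(1-\beta)\frac{\lambda_{l(i)}}{n_{l(i)}}\ell_w(S_i,Z_i)+\frac\beta n\,\ell_w(Q,Z_i).$$
These processes are independent, and $\sum_i\mathbb E\psi_i(w)=R(w,D^Q)$.

Replacing every supremum in $\widehat V_m$ by its value at $Q$ gives $\sum_i\psi_i(w)\le\widehat J_m(w)$ for all $w$. Hence
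$$R(\widehat w_m,D^Q)\le\Xi_Q:=\sup_w\sum_i\big(\mathbb E\psi_i(w)-\psi_i(w)\big)+\min_w\widehat J_m(w).$$

By symmetrization, the supremum has mean at most $2\mathbb E\sup_w\sum_i\sigma_i\psi_i(w)$. Given the data, $\psi_i(w)=a_i\int\ell_w(s,Z_i)\,\pi_i(ds)$ for a probability law $\pi_i$ that does not depend on $w$. Jensen's inequality moves these integrals outside the supremum, so the mean is at most $2\mathfrak R$. Therefore $\mathbb E\Xi_Q\le2\mathfrak R+J_m^*$.

By Lemma 1(a), sample $i$ changes $\Xi_Q$ by at most $2Ma_i$. Now (F1) and Lemma 1(b) prove both claims with $\overline{\mathrm W}(D_{\rm t},D^Q)$ in place of $\Delta(D_{\rm t})$.

Finally, take a sequence of laws $Q$ along which this distance decreases to $\Delta(D_{\rm t})$. The events on which the resulting bounds fail increase to the event on which (3) fails. Its probability is therefore at most $\delta$. ∎

### A.4 Proof of Proposition 1

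(a) The first inequality is Jensen's. An average of $m'$ terms is the mean of its sub-averages of size $m$, and a supremum of means is at most the mean of the suprema. This gives $V_{m'}\le V_m$. Losses are nonnegative, so $m'V_{m'}\ge mV_m$. Hence $V_m-V_{m'}\le(1-m/m')V_m\le M(1-m/m')$. Lastly, $V_1(w)\le\mathbb E\sup_{s\in\mathcal S_\Omega}\ell_w(s,Z)$.

(b) The distance $\overline{\mathrm W}$ is convex in its second argument and is at most $L_c\mathrm W_c$. Together with $\Omega\subseteq\mathcal Q$, this gives the inequality.

For the equality, note that $\mathcal G$ is convex, and is compact and metrizable under pointwise convergence because $c$ is separable. The map $(g,Q)\mapsto D_{\rm t}g-D^Qg$ is affine in each variable. It is continuous in $g$ by dominated convergence. Under these conditions the minimax theorem (Fan, 1953) exchanges $\max_g$ and $\inf_Q$. So some $g\in\mathcal G$ satisfies
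$$\Delta(D_{\rm t})=D_{\rm t}g-(1-\beta)D_\lambda g-\beta\sup_{Q\in\mathcal Q}Qg.$$
Take the single model with $\ell_w(s,z)=g(s)$.

(c) Let $\pi$ give mass $\bar na_i^2$ to $(x_i,y_i)$. The increments of the process defining $\mathfrak R$ have proxy equal to the squared $L^2(\pi)$ distance divided by $\bar n$. Apply (F3), using either sup-norm covers or (F4). The bound on $\bar n^{-1/2}=\|a\|_2$ is the triangle inequality. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Proposition 1(a) gives $J_n^*\le J_m^*+\beta(1-n/m)_+$. Apply Theorem 2 to $\widehat w_n$, together with Proposition 1(c).

**The term $\sqrt{d/n}$.** With one style, the problem is ordinary agnostic classification. For the class of all binary functions on $d\le n$ points, every learner has expected excess risk at least $b^{-1}\sqrt{d/n}$ under some distribution. This is the classical Assouad bound; see Devroye et al. (1996, Chapter 14).

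**The term $\Lambda$.** We hide a harmful style among many styles that look equally harmful on $n$ samples. The analysis uses the second-moment method for mixtures (Ingster and Suslina, 2003).

*The task.* Fix $K\ge2$ and $p\in(0,1)$, and put $T=\lceil p^{-n-1/2}\rceil$. A content $z$ consists of a label $y\in\mathbb Z_K$ and bits $\xi_{k,j}$ for $k\in\mathbb Z_K$ and $j\in[T]$. The styles are $s_0$, $s_1$ and the pairs $(k,j)$. The feature space is the disjoint union of the set of contents, $\{\bot\}$ and $\mathbb Z_K$. Define
$$\mathbf G(s_0,z)=z,\qquad\mathbf G(s_1,z)=\bot,\qquad\mathbf G((k,j),z)=\begin{cases}z,&\xi_{k,j}=0,\\ y+k,&\xi_{k,j}=1.\end{cases}$$
The training style is $s_0$, and $\mathcal Q$ consists of all laws that give no mass to $s_1$.

Model $w\in\mathbb Z_K$ returns the label of a content, returns $0$ on $\bot$, and returns $x-w$ on $x\in\mathbb Z_K$. Thus
$$\ell_w(s_0,z)=0,\qquad\ell_w((k,j),z)=\xi_{k,j}\mathbf 1\{w\ne k\}.$$
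At any labelled point, the loss is either constant in $w$ or of the form $\mathbf 1\{w\neq k\}$. No two such points are shattered, so $\mathrm{VC}(\mathcal F)\le1$.

Under $P_0$, the label is uniform and the bits are Bernoulli$(p)$, all independent. Let $P_{k,j}$ be the same law with $\xi_{k,j}$ fixed to one. Pair it with the target $D_{k,j}$ that gives masses $1-\beta-r$, $\beta$ and $r$ to $s_0$, $(k,j)$ and $s_1$. Then $\Delta(D_{k,j})\le r$.

*The benchmark is small.* Under $P_{k,j}$, the losses of model $k$ do not involve the planted bit. Suppose $m>n$. The probability that some unplanted bit equals one in more than $n$ of $m$ samples is at most $KT\binom m{n+1}p^{n+1}$, which tends to zero as $p\to0$. Hence, for every fixed $m$,
$$J_m^*\le\beta V_m(k)\le\beta\min\{1,n/m\}+o(1).\tag{4}$$

*Every learner fails.* The density of $T^{-1}\sum_jP_{k,j}^n$ with respect to $P_0^n$ is
$$\frac1T\sum_{j=1}^Tp^{-n}\prod_{i=1}^n\xi^{(i)}_{k,j}.$$
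Under $P_0^n$, this is an average of $T$ independent variables of mean one and variance at most $p^{-n}$. The two laws are therefore within total variation distance $\sqrt{p^{-n}/T}\le p^{1/4}$.

For a predictor $f$, let $A_k(f)=\Pr\{f(y+k)=y\}$ with $y$ uniform. Then $\sum_kA_k(f)\le1$. Comparing with $P_0^n$, we find a pair $(k,j)$ such that $\mathbb EA_k(\widehat f)\le1/K+p^{1/4}$ under $P_{k,j}$. On the input $\bot$, every predictor has accuracy at most $1/K$. Therefore
$$\mathbb ER(\widehat f,D_{k,j})\ge(\beta+r)(1-1/K-p^{1/4}).$$
Subtract (4), let $p\to0$, and then let $K\to\infty$. This gives $\mathcal E\ge\Lambda$. ∎

### A.6 Proof of Theorem 4

(a) Centering the losses at $1/2$ and applying (F3) gives $2\mathfrak R\le\sqrt{2\log(K)/n}$. Now use Theorem 2.

(b) Fix $\nu$ and put $m=K^3n^2$. Let a content be a tuple $(z^1,\dots,z^K)$ of vectors in $[0,1]^{\mathcal S}$, and let $\ell_k(s,z)=z^k_s$.

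Draw $k^*$ uniformly from $[K]$. Independently draw $m$ vectors from $\nu$, and let $\widehat\nu$ be their empirical law. Let $P$ be the product law with factor $\nu$ at $k^*$ and factor $\widehat\nu$ elsewhere. Let $s^*$ be a coordinate of largest mean under $\widehat\nu$. Every model other than $k^*$ has this largest mean as its risk at $s^*$, and its expectation is $V_m(\nu)$.

The training data make fewer than $Kn$ draws with replacement from the $m$ vectors. Some index is repeated with probability at most $(Kn)^2/(2m)\le1/K$. Conditionally on no repetition, all observed vectors are i.i.d. from $\nu$ and independent of $k^*$. So any rule has $\Pr\{\widehat w=k^*\}\le2/K$.

Model $k^*$ has profile $\nu$. Averaging the attainability inequality over $(P,s^*)$ gives
$$B(\nu)+\varepsilon\ge\mathbb ER(\widehat w,s^*)\ge V_m(\nu)-2/K.$$

(c) We use a collision test, as in Goldreich and Ron (2000). Let $\eta\le1$, $m=\lfloor\eta n^2\rfloor$ and $T=\lceil3n^2/\varepsilon\rceil$. The styles are the $m$-subsets of $[T]$. Let $\nu$ be the law of $(\mathbf 1\{U\in s\})_s$ for $U$ uniform on $[T]$. Then $V_m(\nu)=1$. Set $B(\nu)=0$, and $B=1$ on all other profiles.

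A model *passes* if its $n$ observed loss vectors are distinct and lie in the support of $\nu$. The rule selects a passing model if there is one. We may assume that some model has profile $\nu$, since otherwise the required inequality is trivial. That model fails the test with probability at most $n^2/T\le\varepsilon/3$.

Fix a target $s$ and a model with risk above $\varepsilon/3$ at $s$. Its profile gives mass above $\varepsilon/3$ to the union of $m+1$ cells: the $m$ support vectors with $U\in s$, and the complement of the support. With probability $1-o(1)$, uniformly over such profiles, at least $q=\lceil\varepsilon n/6\rceil$ observations fall in this union.

To pass, these observations must occupy distinct cells. By Maclaurin's inequality, this is most likely when the cells have equal mass. Its probability is therefore at most
$$\exp\Big(-\frac{q(q-1)}{2(m+1)}\Big)=\exp\Big(-\frac{\varepsilon^2}{72\eta}\Big)+o(1).$$
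For small $\eta$ and large $n$, each such model passes with probability at most $\varepsilon/(3K)$. A union bound gives $\mathbb ER(\widehat w,s)\le\varepsilon$. ∎

### A.7 Proof of Theorem 5

The upper bound follows from Theorem 1 and $\ell\le1$. For the lower bound, we combine many copies of the two-point problem in Lemma 2.

Take $F,\mu,\eta$ from that lemma. Let $q\ge1$ be an integer such that $k=n/q\ge k_0$, where $k_0\ge4\mu^2$ is a universal constant chosen in Step 3. Put $\tau=\mu/\sqrt k\le1/2$.

**Step 1: the loss table.** For $\theta\in\{\pm1\}^q$, let $j$ be uniform on $[q]$, and let $\xi\in\{\pm1\}$ have conditional mean $\tau\theta_j$. A style $s$ selects, for each $j$, one of the six affine pieces $u_jx+v_j\rho+o_j$ of $F$. Let $\mathcal Q$ contain all style laws, and fix any one style for training.

Let $A$ be three times the largest absolute coefficient of these pieces. For $\rho\in[-1,1]^q$, put
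$$\Phi(\rho;s,j,\xi)=\frac18+\frac1{8A}\Big[u_j\xi+\frac1{q\sqrt k}\sum_{j'=1}^q(v_{j'}\rho_{j'}+o_{j'})\Big]\in\Big[0,\frac14\Big].$$

**Step 2: reduction of arbitrary predictors to the table.** We use a one-time pad with a tamper-detecting code, in the spirit of Cramer et al. (2008). Number the triples $\omega=(s,j,\xi)$ from $1$ to $T$. Let $K=2^{T+2}$, and encode $\omega$ as $2^\omega\in\mathbb Z_K$. Each nonzero residue is the difference of at most one ordered pair of codewords.

The content is $(y,j,\xi)$, where the label $y$ is uniform on $\mathbb Z_K$ and independent of $(j,\xi)$. The feature is $x=y+2^\omega$. A prediction is a pair $(x',w)\in\mathbb Z_K\times\{\pm1\}^q$. Its loss is $\Phi(w;\omega')$ if $x'-y=2^{\omega'}$ for some triple $\omega'$, and is one otherwise. Model $w\in\{\pm1\}^q$ predicts $(x,w)$, so its loss is $\Phi(w;s,j,\xi)$.

Under any fixed style, $x$ is uniform and independent of $(j,\xi)$. Condition on $x$ and on a prediction $(x',w)$ with $x'\ne x$. At most one value of $(j,\xi)$ makes $x'-y$ a codeword, and that value has probability at most $3/4$. The conditional risk is thus at least $1/4$, which is no better than predicting $(x,w)$.

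Since $\Phi$ is affine in $\rho$, every predictor $f$ therefore satisfies
$$R(f,s)\ge\mathbb E\,\Phi(\rho;s,j,\xi)\quad\text{for all }s.$$
Here $\rho$ is the mean of the second component of $f(x)$ for uniform $x$. It depends on neither $s$ nor $\theta$.

**Step 3: the gap.** Put $X_j=k^{-1/2}\sum_{i:\,j_i=j}\xi_i$. Maximizing over the affine piece in each coordinate separately gives
$$\max_sR(f,s)\ge\frac18+\frac1{8Aq\sqrt k}\sum_jF(\mu\theta_j,\rho_j),\tag{5}$$
$$J_n^*\le V_n(\theta)=\frac18+\frac1{8Aq\sqrt k}\sum_j\mathbb EF(X_j,\theta_j).\tag{6}$$

The law of $X=\theta_jX_j$ depends on neither $j$ nor $\theta$, and $F(X_j,\theta_j)=F(X,1)$. The variable $X$ is a sum of independent terms bounded by $k^{-1/2}$, with mean $\mu$ and variance $1-\tau^2/q$. By Lindeberg's theorem, it converges to $N(\mu,1)$ along any sequence of pairs $(n,q)$ with $k\to\infty$. Its second moment is bounded and $F$ is Lipschitz, so $\mathbb EF(X,1)$ converges too. By Lemma 2(b), we can choose $k_0$ such that, for all $q$ and all $k\ge k_0$,
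$$\mathbb EF(X,1)\le\mu-1+\tfrac14\Pr\{|X|\le\mu/15\}-\eta.\tag{7}$$

Now draw $\theta$ uniformly. The posterior log-odds of $\theta_j$ equal $\sqrt kX_j\log\frac{1+\tau}{1-\tau}$. Their absolute value is at most $3\mu|X_j|$, and hence at most $\mu^2/5$ when $|X_j|\le\mu/15$. For any learner, Lemma 2(a) applied conditionally on the data gives
$$\mathbb EF(\mu\theta_j,\rho_j)\ge\mu-1+\tfrac14\Pr\{|X|\le\mu/15\}.$$
Together with (5)–(7), this shows that some $\theta$ has excess risk at least $\eta/(8A\sqrt k)$.

**Step 4: complexity of the task.** At each labelled point, the loss of model $w$ is affine in $w$, with slopes at most $1/(24q\sqrt k)$ in absolute value. So $\mathcal F$ has at most $2^q$ elements and sup-norm diameter at most $k^{-1/2}$. Maximizing over each $w_j$ separately and applying Cauchy–Schwarz gives $\mathfrak R\le n^{-1/2}$.

For $n\ge k_0$, choose $q=\max\{1,\lfloor n\gamma_n^2/k_0\rfloor\}$. Then $k\ge k_0$ and $k^{-1/2}\ge\gamma_n/\sqrt{2k_0}$, so Step 3 gives the claimed rate. It remains to check that $H\le h$.

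If $q=1$, then $H\le\log2\le h$. If $q>1$, then $k^{-1/2}\le\gamma_n/2$, so $H(u)=0$ for $u\ge\gamma_n/2$. For smaller $u$,
$$H(u)\le q\le n\gamma_n^2/4\le h(\gamma_n/2)\le h(u),$$
where the third inequality follows from $\gamma_n\le\gamma_n/2+\sqrt{h(\gamma_n/2)/n}$. ∎

### A.8 Necessary Lemmas

**Lemma 1.** (a) *Changing sample $i$ changes $\widehat J_m(w)$ by at most $Ma_i$.* (b) *For all style laws $D,D'$, we have $R(w,D)\le R(w,D')+\overline{\mathrm W}(D,D')$.*

*Proof.* Sample $i$ belongs to a fraction $m/n$ of the batches and changes each of their suprema by at most $M/m$. So it changes $\widehat V_m(w)$ by at most $M/n$. Adding its effect on the first term of (2) gives (a). Part (b) holds because $R(w,\cdot)\in\mathcal G$. ∎

**Lemma 2.** *There are constants $\mu\ge15$ and $\eta>0$, and a function $F(x,\rho)=F(-x,-\rho)$ that is a maximum of six affine functions, with the following properties.*

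(a) *For $\rho\in[-1,1]$, we have $F(\pm\mu,\rho)\ge\mu-1$. If also $\pi\in(0,1)$ satisfies $|\log\frac\pi{1-\pi}|\le\mu^2/5$, then*
$$\pi F(\mu,\rho)+(1-\pi)F(-\mu,\rho)\ge\mu-1+\tfrac14.$$

(b) *For $X\sim N(\mu,1)$,*
$$\mathbb EF(X,1)\le\mu-1+\tfrac14\Pr\{|X|\le\mu/15\}-2\eta.$$

*Proof.* Let $\kappa=e^{\mu^2/4}$ and
$$F(x,\rho)=|x-\rho|+\kappa\big(|x-\mu\rho|-\tfrac32\mu\big)_+.$$
This function is symmetric. It is a maximum of two affine functions plus a maximum of three, hence a maximum of six.

(a) For $\rho\in[-1,1]$, we have $F(\pm\mu,\rho)=\mu-1+\zeta(\pm\rho)$, where
$$\zeta(\rho)=1-\rho+\kappa\mu\big(-\rho-\tfrac12\big)_+\ge0.$$
If $|\rho|\le3/4$, both values $\zeta(\pm\rho)$ are at least $1/4$. Otherwise one of them is at least $\kappa\mu/4$, while $\min\{\pi,1-\pi\}\ge(1+e^{\mu^2/5})^{-1}\ge1/\kappa$. In both cases the weighted mean is at least $1/4$.

(b) Let $\phi$ be the standard normal density. A standard normal $g$ satisfies $\mathbb E(g-t)_+\le\phi(t)$ for $t\ge0$. Using $|X-1|=X-1+2(1-X)_+$, we get
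$$\mathbb EF(X,1)-(\mu-1)\le2\phi(\mu-1)+2\kappa\,\phi(3\mu/2)=e^{-\mu^2/2+O(\mu)}.$$
On the other hand, integrating over $[\mu/15-1,\mu/15]$ gives
$$\Pr\{|X|\le\mu/15\}\ge\phi(14\mu/15+1)=e^{-(14/15)^2\mu^2/2+O(\mu)}.$$
For a sufficiently large fixed $\mu$, one quarter of the second quantity exceeds the first. Let $2\eta$ be the difference. ∎
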